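\documentclass{article}

\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{float}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\pmone}{\{\pm 1\}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\sV}{\mathsf{V}}
\newcommand{\sP}{\mathsf{P}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\abort}{\mathrm{abort}}

\title{Verifying Data Attribution with One Message: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Data attributions predict how a model would behave if it were trained on a different subset of its data. They are costly to compute, so most of their users must obtain them from someone else. Karchmer, Pawelczyk and Neel showed that a Verifier can check that an untrusted Prover's attributions are within $\varepsilon$ of the optimal mean squared error, with confidence $1-\delta$, using two messages and $O(\log(1/\delta)/\varepsilon^2)$ retrainings. Their proof delegates a residual estimation algorithm to the Prover, spot-checks the answers, and shows that the algorithm survives the lies that go undetected. We give a short, self-contained proof of their theorem through a protocol that needs none of these steps. The Prover sends only the attributions. The Verifier randomly perturbs the rates at which data points are sampled, and tests whether the average model output moves as predicted. The analysis rests on one lemma, proved by a second-moment bound and a product formula for a cosine. The Verifier's cost is again $O(\log(1/\delta)/\varepsilon^2)$, uniformly in the dataset size and the sampling probability. In particular, this cost does not require interaction.
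\end{abstract}

\section{Introduction}

Training data attribution assigns each training example a score that measures its effect on a model's behavior. Accurate scores can take a very large number of training runs to produce \citep{ilyas2022datamodels}. A party who depends on them, such as a contributor who is paid according to her score, usually cannot recompute them. \citet{karchmer2025} cast her problem as an instance of PAC verification \citep{goldwasser2021interactive} and solved it with a number of retrainings that is independent of the dataset size. Their Verifier estimates the error of the claimed attributions and the error of the best attributions, and then subtracts. The second estimate causes nearly all of the difficulty, which prompts a question:
\begin{quote}
\centering
\emph{Can the Verifier measure the gap between the two errors without estimating either one?}
\end{quote}

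\paragraph{The Result, in a Nutshell.}
It can. Doing so proves the main theorem of \citet{karchmer2025} with one message in place of two. The only outside tools are the Fourier expansion on the cube and Hoeffding's inequality.

\paragraph{Predictive Training Data Attribution.}
A subset of a dataset $S$ of size $N$ is encoded by $x\in\pmone^N$, with $x_i=1$ when the $i$th point is present. The \emph{model output function} $f(x)$ is a statistic of the model trained on that subset, so each evaluation of $f$ costs one retraining. Under the distribution $\cB_p$, each point is present independently with probability $p\in(0,1)$. An attribution $\ba$ defines the predictor $\langle\ba,x\rangle$, whose mean squared error (MSE) is $\E_{x\sim\cB_p}(f(x)-\langle\ba,x\rangle)^2$. We write $\Phi(S)$ for the attribution with the least MSE, and $\err(\ba,\Phi(S))$ for the MSE of $\ba$ minus that of $\Phi(S)$.

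\begin{remark}\label{rem:intercept}
\citet{karchmer2025} define predictors without an intercept, as above. Their analysis uses a formula of \citet{saunshi2022understanding} for the least MSE of predictors \emph{with} an intercept. The two notions differ: for $f\equiv1$ and $p=1/2$, the least MSE is $1$ without an intercept and $0$ with one. We prove the theorem under both conventions.
\end{remark}

\paragraph{The Earlier Proof.}
\citet{saunshi2022understanding} estimate the least MSE from $O(1/\varepsilon^3)$ evaluations of $f$. They measure the noise stability of $f$ at several noise rates and fit a polynomial by nonnegative least squares. \citet{karchmer2025} first use this algorithm to obtain a non-interactive protocol of cost $O(1/\varepsilon^3)$. To reach $O(1/\varepsilon^2)$, they hand the evaluations to the Prover and repeat a secret sample of them. Soundness then splits into cases according to how often the Prover lies. The case of few lies requires a robustness lemma, which in turn invokes the analysis of the least squares fit.

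\paragraph{Generic Protocols.}
\citet{gur2024power} show that PAC verification of Boolean classes needs only $O(1/\varepsilon)$ labeled examples when the honest Prover's work is unrestricted. In the same spirit, a Prover here could send all $2^N$ values of $f$ to be spot-checked. Such a protocol would lose an essential feature of the one of \citet{karchmer2025}, in which the number of models trained and sent for the purpose of verification does not grow with $N$. We keep this feature. Our Prover does no work beyond computing the attributions, and sends no models.

\subsection{Our Contributions}

\textbf{Conceptual contribution.}
The gap $\err$ is the squared distance between two linear functions, the claimed one and the optimal one. Such a distance can be read off from the values of the two functions at a few random points. The Verifier can approximately evaluate the optimal function on its own, provided that the points lie \emph{inside} the cube $[-1,1]^N$, near the mean of $\cB_p$.

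\medskip\noindent
\textbf{Technical contribution.}
We turn this observation into a test of cost $O(\log(1/\delta)/\varepsilon^2)$ for every $p$. The ingredients have precedents. Evaluating a set function inside the cube by random sampling is the multilinear extension of \citet{owen1972}. In Gaussian space, \citet[Lemma~5]{de2019low} evaluate the linear part of a function by smoothing away its higher-degree terms, and the first step of our lemma is a version of their calculation for the biased cube. Estimating a norm by averaging cosines of random linear measurements is an idea of \citet{kane2010exact}. What we add is the choice of evaluation point, an average of $\Theta(1/\varepsilon)$ random subsets, and the resulting proof of the verification theorem.

\section{PAC-Verification Framework and Main Theorem}

We work in the model of \citet{karchmer2025}.

\medskip\noindent
\textbf{Communication and shared resources.}
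The Verifier $\sV$ and the Prover $\sP$ both know $S$, $p$ and the training procedure, so either one can evaluate $f$. They exchange messages, and $\sV$ has private randomness.

\medskip\noindent
\textbf{Termination and cost.}
At the end, $\sV$ outputs $\hat\ba$, which is either an attribution or $\abort$. Its cost $\kappa(\varepsilon,\delta)$ is the expected number of times it evaluates $f$.

\subsection{The Protocol Guarantees}

\begin{definition}[\citealp{karchmer2025}, after \citealp{goldwasser2021interactive}]
The pair $(\sV,\sP)$ is an \emph{$(\varepsilon,\delta)$-PAC verifier for $\Phi$} if it has the following properties on every dataset $S$.
\begin{itemize}[leftmargin=8mm]
\item \textbf{Completeness.} With the honest Prover,
$\Pr[\hat\ba\ne\abort\text{ and }\err(\hat\ba,\Phi(S))\le\varepsilon]\ge1-\delta$.
\item \textbf{Soundness.} With any Prover, however powerful,
$\Pr[\hat\ba\ne\abort\text{ and }\err(\hat\ba,\Phi(S))>\varepsilon]\le\delta$.
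\item \textbf{Efficiency.} The cost $\kappa$ is at most a polynomial in $1/\varepsilon$ and $\log(1/\delta)$, independent of $N$.
\end{itemize}
\end{definition}

\subsection{Main Theorem}

\begin{theorem}[Main Protocol Theorem]\label{thm:main}
Let $p\in(0,1)$, $b\ge1$ and $f:\pmone^N\to[-b,b]$. For all $\varepsilon,\delta\in(0,1)$, the protocol of Appendix~\ref{sec:full} is an $(\varepsilon,\delta)$-PAC verifier for $\Phi$, with or without an intercept. Its cost is $\kappa\in O(b^4\log(1/\delta)/\varepsilon^2)$, with an absolute implied constant. It uses a single message, which consists of $N$ numbers.
\end{theorem}

For constant $b$, this gives all the guarantees of Theorem~1 of \citet{karchmer2025}, since one message is the special case of two in which the first is empty. Their statement names their own algorithm as the witness. We replace that algorithm and do not reanalyze it.

\section{A Non-Interactive Protocol}\label{sec:outline}

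Take $b=1$ for this outline. Let $\mu=2p-1$ and $\sigma^2=4p(1-p)$ be the mean and variance of a coordinate of $x\sim\cB_p$.

\begin{itemize}[leftmargin=5mm]
\item \textbf{Round 1 ($\sP\to\sV$): The Claim.}
The Prover sends $\ba\in[-1,1]^N$. An honest Prover sends the vector $\ba^\star$ of empirical influences,
\begin{equation}\label{eq:influence}
a_i^\star=\tfrac12\bigl(\E_{\cB_p}[f(x)\mid x_i=1]-\E_{\cB_p}[f(x)\mid x_i=-1]\bigr)\in[-1,1].
\end{equation}
\item \textbf{Round 2 ($\sV$): Verification.}
\begin{itemize}
\item \textbf{Probe.} Average $L=\Theta(1/\varepsilon)$ samples from $\cB_p$ to get $y\in[-1,1]^N$. Retrain on $L^2$ random subsets that contain point $i$ with probability $(1+y_i)/2$. Let $U$ be the average output minus $\langle\ba,y\rangle$.
\item \textbf{Consistency Check.} Draw $O(\log(1/\delta))$ independent pairs of probes $U,U'$. Abort if the average of $\cos(L(U-U')/20)$ is less than $0.6$.
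\item \textbf{Output.} Otherwise accept $\ba$, and account for the constant term by estimating the mean of $f$.
\end{itemize}
\end{itemize}

\subsection{Proof Sketch of Main Theorem}

The complete proof is in Appendices~\ref{sec:prelim}--\ref{sec:proof}. Up to the error in the mean, the sub-optimality of the output is at most $\Delta=\sigma^2\|\ba-\ba^\star\|_2^2$. Averaging $L$ subsets shrinks the degree-$k$ part of $f$ by the factor $L^{-k/2}$. So the nonlinear part of $f$ contributes $O(1/L)$ to a probe, as does the sampling noise, and
\[
U-U'=\langle\ba^\star-\ba,\,y-y'\rangle+O(1/L)\quad\text{in root mean square.}
\]
The first term on the right has standard deviation $\sqrt{2\Delta/L}$.

\medskip\noindent
\textbf{Completeness.} When $\Delta$ is much smaller than $\varepsilon$, two probes nearly agree and the cosine is close to $1$.

\medskip\noindent
\textbf{Soundness.} When $\Delta\ge\varepsilon/2$, the first term dominates. It is a sum of independent symmetric variables, so the mean of the cosine factors into an explicit product, which is small.

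\medskip\noindent
\textbf{Efficiency.} There are $O(\log(1/\delta))$ probes, each of cost $O(1/\varepsilon^2)$.

\begin{thebibliography}{9}

\bibitem[De et~al.(2019)]{de2019low}
A.~De, E.~Mossel, and J.~Neeman.
Is your function low-dimensional?
In \emph{COLT}, 2019. arXiv:1806.10057.

\bibitem[Goldwasser et~al.(2021)]{goldwasser2021interactive}
S.~Goldwasser, G.~N. Rothblum, J.~Shafer, and A.~Yehudayoff.
Interactive proofs for verifying machine learning.
In \emph{ITCS}, 2021.

\bibitem[Gur et~al.(2024)]{gur2024power}
T.~Gur, M.~M. Jahanara, M.~M. Khodabandeh, N.~Rajgopal, B.~Salamatian, and I.~Shinkar.
On the power of interactive proofs for learning.
In \emph{STOC}, 2024. arXiv:2404.08158.

\bibitem[Hoeffding(1963)]{hoeffding1963}
W.~Hoeffding.
Probability inequalities for sums of bounded random variables.
\emph{Journal of the American Statistical Association}, 58:13--30, 1963.

\bibitem[Ilyas et~al.(2022)]{ilyas2022datamodels}
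A.~Ilyas, S.~M. Park, L.~Engstrom, G.~Leclerc, and A.~Madry.
Datamodels: Predicting predictions from training data.
arXiv:2202.00622, 2022.

\bibitem[Kane et~al.(2010)]{kane2010exact}
D.~M. Kane, J.~Nelson, and D.~P. Woodruff.
On the exact space complexity of sketching and streaming small norms.
In \emph{SODA}, 2010.

\bibitem[Karchmer et~al.(2025)]{karchmer2025}
A.~Karchmer, M.~Pawelczyk, and S.~Neel.
Efficiently verifiable proofs of data attribution.
In \emph{NeurIPS}, 2025. arXiv:2508.10866.

\bibitem[O'Donnell(2014)]{o2014analysis}
R.~O'Donnell.
\emph{Analysis of Boolean Functions}.
Cambridge University Press, 2014.

\bibitem[Owen(1972)]{owen1972}
G.~Owen.
Multilinear extensions of games.
\emph{Management Science}, 18(5):64--79, 1972.

\bibitem[Saunshi et~al.(2022)]{saunshi2022understanding}
N.~Saunshi, A.~Gupta, M.~Braverman, and S.~Arora.
Understanding influence functions and datamodels via harmonic analysis.
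arXiv:2210.01072, 2022.

\end{thebibliography}

\appendix

\section{Preliminaries}\label{sec:prelim}

\textbf{Normalization.}
We assume from now on that $b=1$. For larger $b$, run the protocol on $f/b$ with accuracy $\varepsilon/b^2$ and multiply the output by $b$. This gives the factor $b^4$. We also assume that $\delta\le1/2$.\footnote{For $\delta>1/2$, the Verifier runs the protocol for confidence parameter $1/2$ with probability $2(1-\delta)\le2\ln(1/\delta)$, and aborts otherwise. Completeness, soundness and the bound on expected cost all follow.}

\medskip\noindent
\textbf{Harmonic analysis on the $p$-biased cube.}
Write $\|h\|^2=\E_{x\sim\cB_p}h(x)^2$. The functions $\phi_T(x)=\prod_{i\in T}(x_i-\mu)/\sigma$, for $T\subseteq[N]$, form an orthonormal basis \citep[Section~8.4]{o2014analysis}. Thus $f=\sum_T\hat f_T\phi_T$, with $\sum_T\hat f_T^2=\|f\|^2\le1$. For $y\in[-1,1]^N$, let $\cD_y$ be the product distribution on $\pmone^N$ with mean $y$. By independence of the coordinates,
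\begin{equation}\label{eq:extension}
\E_{x\sim\cD_y}f(x)=\sum_T\hat f_T\,\phi_T(y).
\end{equation}
Conditioning on $x_i$ gives $\hat f_{\{i\}}=\sigma a_i^\star$, with $a_i^\star$ as in~\eqref{eq:influence}. So the orthogonal projection of $f$ onto the affine functions is
\[
g^\star(x)=\sum_{|T|\le1}\hat f_T\,\phi_T(x)=m+\langle\ba^\star,x-\mu\one\rangle,
\qquad m=\E_{\cB_p}f,
\]
where $\one$ is the all-ones vector. This is the optimal datamodel as described by \citet{saunshi2022understanding}.

\medskip\noindent
\textbf{The error of the output.}
Given estimates $\ba$ of $\ba^\star$ and $\hat m$ of $m$, put $\beta=\hat m-\mu\sum_ia_i$ and define
\begin{equation}\label{eq:output}
\hat\ba=
\begin{cases}
\ba\text{ with intercept }\beta,&\text{if an intercept is allowed},\\[2pt]
\ba+\dfrac{\mu\beta}{\sigma^2+N\mu^2}\,\one,&\text{if it is not.}
\end{cases}
\end{equation}
Let $g(x)=\hat m+\langle\ba,x-\mu\one\rangle=\beta+\langle\ba,x\rangle$, and let $\Pi$ be the orthogonal projection onto the allowed predictors. In both cases the predictor of $\hat\ba$ is $\Pi g$. In the second case this holds because $1-\frac{\mu}{\sigma^2+N\mu^2}\sum_jx_j$ is orthogonal to every $x_i$. The predictor of $\Phi(S)$ is $\Pi f=\Pi g^\star$. By Pythagoras,
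\begin{equation}\label{eq:err}
\err(\hat\ba,\Phi(S))=\|\Pi(g-g^\star)\|^2\le\|g-g^\star\|^2=(\hat m-m)^2+\Delta,
\qquad\text{where }\Delta=\sigma^2\sum_i(a_i-a_i^\star)^2 .
\end{equation}

\section{The Full Protocol}\label{sec:full}

All draws below use fresh randomness. The constants are chosen to keep the arithmetic short and are not optimized.

\begin{algorithm}[H]
\caption{One-Message PAC-Verification Protocol for $\Phi$}\label{alg:protocol}
\begin{algorithmic}[1]
\Statex \textbf{Parameters:} $L=\lceil1600/\varepsilon\rceil$, \ $K=\lceil200\ln(4/\delta)\rceil$, \ $M=\lceil4\ln(4/\delta)/\varepsilon\rceil$.
\Statex
\Statex \textbf{Subroutine} $\textsc{Probe}(\ba)$
\State Draw $z^1,\dots,z^L\sim\cB_p$ and set $y\gets(z^1+\dots+z^L)/L$.
\State Let $F$ be the average of $f$ over $L^2$ samples from $\cD_y$. Return $U=F-\langle\ba,y\rangle$.
\Statex
\Statex \textbf{Round 1: Prover $\to$ Verifier}
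\State Send $\ba\gets\ba^\star$.
\Statex
\Statex \textbf{Round 2: Verification and Output}
\State If the message $\ba$ is not in $[-1,1]^N$, output $\abort$.
\State For $k=1,\dots,K$, call $\textsc{Probe}(\ba)$ twice to get $U,U'$, and set $C_k\gets\cos\bigl(L(U-U')/20\bigr)$.
\State Let $\bar C$ be the average of the $C_k$, and let $\hat m$ be the average of $f$ over $M$ samples from $\cB_p$.
\State If $\bar C<0.6$, output $\abort$. Otherwise output $\hat\ba$ from~\eqref{eq:output}.
\end{algorithmic}
\end{algorithm}

\section{Proof of Main Theorem}\label{sec:proof}

\subsection{Supporting Lemma: The Cosine Measures the Error}

\begin{lemma}\label{lem:cos}
For every fixed $\ba\in[-1,1]^N$,
\[
0.9-5\Delta/\varepsilon\ \le\ \E\,C_1\ \le\ 0.1+e^{-2\Delta/\varepsilon}.
\]
\end{lemma}

\begin{proof}
Primes denote the variables of the second probe. Let $\bd=\ba^\star-\ba\in[-2,2]^N$.

\emph{Step 1: a probe sees only the linear part of $f$.}
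Let $\eta=F-g^\star(y)$. Given $y$, the variable $F$ has variance at most $1/L^2$, and its mean is~\eqref{eq:extension}. The coordinates of $y$ are independent, with mean $\mu$ and variance $\sigma^2/L$. Hence the variables $\phi_T(y)$ are orthogonal, with $\E\,\phi_T(y)^2=L^{-|T|}$, and
\[
\E\,\eta^2\le\frac1{L^2}+\E\Bigl(\sum_{|T|\ge2}\hat f_T\,\phi_T(y)\Bigr)^2
=\frac1{L^2}+\sum_{|T|\ge2}\frac{\hat f_T^2}{L^{|T|}}\le\frac2{L^2}.
\]
Therefore $\E|\eta-\eta'|\le\sqrt{2\operatorname{Var}\eta}\le2/L$. Since $U-U'=\langle\bd,y-y'\rangle+\eta-\eta'$ and the cosine is $1$-Lipschitz,
\[
|\E\,C_1-Q|\le0.1,\qquad\text{where }Q=\E\cos\bigl(L\langle\bd,y-y'\rangle/20\bigr).
\]

\emph{Step 2: $Q$ is a product.}
The angle in $Q$ is the sum of the $NL$ independent terms $d_i(z_i^j-z_i'^{\,j})/20$. Each term equals $\pm d_i/10$ with probability $\sigma^2/4$ for each sign, and equals $0$ otherwise. Its cosine therefore has mean $1-u_i$, where $u_i=\sigma^2\sin^2(d_i/20)\in[0,1]$. Independent symmetric variables have real characteristic functions, and these multiply, so $Q=\prod_i(1-u_i)^L$. It follows that
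\[
1-L\sum_iu_i\ \le\ Q\ \le\ \exp\Bigl(-L\sum_iu_i\Bigr).
\]
We have $\theta^2/2\le\sin^2\theta\le\theta^2$ for $|\theta|\le1$, so $\Delta/800\le\sum_iu_i\le\Delta/400$. As $1600/\varepsilon\le L\le2000/\varepsilon$, this gives $2\Delta/\varepsilon\le L\sum_iu_i\le5\Delta/\varepsilon$, and the lemma follows.
\end{proof}

\subsection{Completeness, Soundness and Efficiency}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The message $\ba$ is independent of the Verifier's randomness, so we may treat it as fixed. A message outside $[-1,1]^N$ is always rejected, and by~\eqref{eq:influence} the honest Prover never sends one. So let $\ba\in[-1,1]^N$.

By the inequality of \citet{hoeffding1963}, an average of $n$ independent variables in $[-1,1]$ differs from its mean by $t$ or more with probability at most $2e^{-nt^2/2}$. By the choice of $K$ and $M$, each of the inequalities
\begin{equation}\label{eq:good}
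|\bar C-\E\,C_1|<0.1,\qquad(\hat m-m)^2<\varepsilon/2
\end{equation}
fails with probability at most $\delta/2$. Suppose that both hold, which happens with probability at least $1-\delta$.

\medskip\noindent
\textbf{Completeness.}
Suppose that $\Delta\le\varepsilon/25$. This includes the honest Prover, for whom $\Delta=0$. Lemma~\ref{lem:cos} gives $\E\,C_1\ge0.7$, so $\bar C>0.6$ and $\sV$ does not abort. By~\eqref{eq:err} and~\eqref{eq:good}, the output has $\err(\hat\ba,\Phi(S))<\varepsilon/2+\varepsilon/25<\varepsilon$.

\medskip\noindent
\textbf{Soundness.}
Suppose that $\sV$ does not abort. Then $\bar C\ge0.6$, so $\E\,C_1>0.5$. Lemma~\ref{lem:cos} gives $e^{-2\Delta/\varepsilon}>0.4>e^{-1}$, so $\Delta<\varepsilon/2$. By~\eqref{eq:err} and~\eqref{eq:good}, the output has $\err(\hat\ba,\Phi(S))<\varepsilon$.

\medskip\noindent
\textbf{Efficiency.}
The Verifier evaluates $f$ at most $2KL^2+M=O(\log(1/\delta)/\varepsilon^2)$ times.
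\end{proof}

\begin{remark}
Completeness was proved for every message in $[-1,1]^N$ with $\Delta\le\varepsilon/25$. An honest Prover may therefore estimate $\ba^\star$, or round it to $O(\log(2N/\varepsilon))$ bits per coordinate. Apart from retraining, the Verifier uses $O(N)$ arithmetic operations and random draws per retrained model.
\end{remark}

\section{Verifying Attributions for Multiple Outputs}

The extension to several test points in \citet[Theorem~3]{karchmer2025} also holds with one message.

\begin{theorem}
Let $f_1,\dots,f_Z:\pmone^N\to[-b,b]$ be statistics of the same trained model, with $b\ge1$. Attributions for all of them can be verified simultaneously, with accuracy $\varepsilon$ and total failure probability $\delta$, using one message and $O(b^4\log(Z/\delta)/\varepsilon^2)$ retrainings.
\end{theorem}

\begin{proof}
The subsets drawn in Algorithm~\ref{alg:protocol} depend on neither $f$ nor $\ba$, so one collection of retrained models serves all $Z$ functions. Run the $Z$ checks with confidence parameter $\delta/Z$, abort if any of them aborts, and take a union bound.
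\end{proof}

\end{document}
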